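# Asymptotic estimation of a pure state with finitely many outcomes, and sphere packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a pure state in a fixed dimension $k$ from $n$ samples by measurements with at most $M$ outcomes. Let $N$ be the dimension of the symmetric tensor space. For $N\ll M\ll N^2$, the least mean square error (Bures or Fubini–Study, uniform Bayes or minimax) exceeds the unrestricted optimum by $n^{-1}\exp\{-(c_k+o(1))(M/N)^{1/(k-1)}\}$. The constant $c_k$ is given by an extremal problem in $\mathbf R^{2k-2}$ and lies between two sphere packing bounds. In particular $c_5=2\pi$, $c_{13}=4\pi$ and $3.6275<c_2<3.628$. For $k=5$ and $k=13$, the weighted estimates of measurements attaining this exponent converge locally to copies of the $E_8$ lattice and the Leech lattice.

## 1 Introduction

In quantum estimation the statistician chooses the measurement as well as the estimator. The general theory of this choice is due to Helstrom [1] and Holevo [2]. When the model has a transitive compact symmetry group, an optimal measurement can be taken covariant. Such a measurement usually has a continuum of outcomes, whereas an apparatus has finitely many.

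The basic example is a completely unknown pure state. In 1995, Massar and Popescu [3] found the best mean fidelity for $n$ samples of a spin 1/2 system. In 1997, M. Hayashi [4] showed that in every dimension $k$ one covariant measurement $\Pi_n$ is optimal for all monotone invariant losses. He expanded its mean square error (MSE) to the third order. He also realized $\Pi_1$ as a mixture of projective measurements.

Derka, Bužek and Ekert [5] then constructed optimal measurements with finitely many outcomes, and minimal ones were studied in [6, 7]. For the mean fidelity, the exactly optimal measurements correspond to weighted projective $n$-designs [8]. They therefore need of the order of $N^2$ outcomes [9], where $N$ is the dimension of the symmetric tensor space. Recently, Xiao, Yang and Zhu [10] obtained nearly optimal Fisher information from a bounded number of bases on each sample. Their restriction concerns one sample, and the record of all $n$ samples is unrestricted.

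How much precision is lost when the whole measurement may have only $M$ outcomes, far fewer than exact optimality requires? We have not found this question treated in the literature. We determine the loss to logarithmic accuracy, for fixed $k$, in the entire range $N\ll M\ll N^2$.

In §2, we formulate the problem and observe that rounding the outcome of $\Pi_n$ loses a power of $M/N$ (see (4)). In §3, we review the linear programming bound for sphere packing and apply it to quadrature formulas. In §4, we show that the unavoidable loss is exponentially small, and we identify the exponent (Theorem 2). It is explicit for $k=5$ and $k=13$, and is determined to four digits for $k=2$. We also obtain the number of outcomes needed to reproduce the MSE of $\Pi_n$ to a given order (see (11)). In §5, we show that for $k=5$ and $k=13$ this exponent forces the estimates to form a lattice locally (Theorem 3).

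Several ideas come from other fields. Dense lattice packings appear in Sobolev's theory of cubature [11] and in the design of Gaussian pulses by Strohmer and Beaver [12]. Linear programming bounds for designs go back to [13], and the Euclidean version that we use is that of Cohn and Elkies [14]. The explicit values of the exponent rest on the functions constructed in [15, 16].

The longer proofs are collected in the Appendices.

## 2 Pure state $n$-i.i.d. model with $M$ outcomes

Fix $k\ge2$ and put
$$d=k-1,\qquad D=2d,\qquad v=\pi^d/d!,\qquad N=N_n=\binom{n+d}{d}.$$
Let $\mathcal P$ be the set of pure states on $\mathcal H=\mathbf C^k$, and $\nu$ its invariant probability measure. For $z\in\mathbf C^d=\mathbf R^D$, let $\rho(z)$ be the projection onto the vector $(1,z)$, and let $z(\rho)$ be the inverse chart. In this chart, $\nu=v^{-1}(1+|z|^2)^{-k}dz$.

The state of $n$ samples is $\rho^{(n)}=\rho^{\otimes n}$. It is supported on the symmetric tensor space $\mathcal H_s^{(n)}$, which has dimension $N$. Compression to this space changes neither the statistics nor the outcomes of a measurement, so we work there. For a measure $\mu$ on $\mathcal P$, put
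$$S_n(\mu)=N\int\rho^{(n)}\mu(d\rho).$$
Then $S_n(\nu)=I$, and the optimal measurement of [4] is $\Pi_n(d\hat\rho)=N\hat\rho^{(n)}\nu(d\hat\rho)$.

Write $s=1-\operatorname{tr}\rho\hat\rho$. The Bures and Fubini–Study distances are $d_b=\sqrt s$ and $d_{fs}=\arcsin\sqrt s$. **Throughout, the loss $W$ is $d_b^2$ or $d_{fs}^2$.** In both cases
$$W=h(s)=\sum_{j\ge1}h_js^j,\qquad h_1=1,\quad h_j\ge0,\quad \sum_j h_j\le\pi^2/4.\tag{1}$$

**Definition 1.** An *$M$-valued measurement* $E$ consists of at most $M$ nonzero operators $E_i\ge0$, of any rank, with $\sum_iE_i=I$, together with estimates $\rho_i\in\mathcal P$. Its MSE, Bayes MSE and maximum MSE are
$$\mathcal D_\rho(E)=\sum_iW(\rho,\rho_i)\operatorname{tr}E_i\rho^{(n)},\qquad \mathcal D_\nu(E)=\int\mathcal D_\rho(E)\,\nu(d\rho),\qquad \mathcal D(E)=\max_\rho\mathcal D_\rho(E).$$

The MSE of $\Pi_n$ does not depend on $\rho$, and we denote it by $w_0$. It equals $(d+o(1))/n$. We study the normalized excess errors
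$$\Delta_\nu(n,M)=n\inf_E\,(\mathcal D_\nu(E)-w_0),\qquad \Delta(n,M)=n\inf_E\,(\mathcal D(E)-w_0),$$
where $E$ runs over $M$-valued measurements. Both are nonincreasing in $M$, and $\Delta_\nu\le\Delta$.

Following [2, 4], put $\hat W(\rho)=N\int W(\rho,\rho')\rho'^{(n)}\nu(d\rho')$, so that
$$\mathcal D_\nu(E)=\frac1N\sum_i\operatorname{tr}E_i\hat W(\rho_i).\tag{2}$$
For an operator $X$ on $\mathcal H$, let $X^{[n]}$ be the sum of its copies on the $n$ tensor factors. Put $\mathcal N_\rho=(1-\rho)^{[n]}$.

**Lemma 1.** *We have $\hat W(\rho)\rho^{(n)}=w_0\rho^{(n)}$ and*
$$\hat W(\rho)\ge w_0+\frac{\mathcal N_\rho}{n+k}.\tag{3}$$
*For $W=d_b^2$, we have $\hat W(\rho)=(d+\mathcal N_\rho)/(n+k)$.*

**Proof.** The eigenspaces $\mathcal N_\rho=j$ are inequivalent irreducible representations of the stabilizer of $\rho$ in $\mathrm U(k)$. Hence $\hat W(\rho)$ is a scalar on each of them. The state $\rho'^{(n)}$ gives the $j$-th eigenspace the weight $\binom nj s^j(1-s)^{n-j}$, and $\nu\{s\le u\}=u^d$. So the scalar is the mean of $h$ under the distribution $\mathrm{Beta}(d+j,n-j+1)$. For $j=0$ it is $w_0$.

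These distributions increase stochastically with $j$ and have means $(d+j)/(n+k)$. Since $h(s)-s$ is nondecreasing, the claims follow. $\square$

By Carathéodory's theorem, $S_n(\mu)=I$ for some positive $\mu$ with at most $N^2$ atoms. Thus $\Delta_\nu(n,N^2)=0$.

For smaller $M$, the obvious procedure is to perform $\Pi_n$ and round its outcome by a map $T$ with $M$ values. Since $\nu\{d_b^2(\rho,T\rho)\le u\}\le Mu^d$, (2) and (3) give
$$\mathcal D_\nu(E)-w_0\ge\frac n{n+k}\int d_b^2(\rho,T\rho)\,\nu(d\rho)\ge\frac n{n+k}\cdot\frac dk\,M^{-1/d}.\tag{4}$$
The normalized excess of rounding is therefore at least a constant times $(M/N)^{-1/d}$.

## 3 Linear programming bound for quadratures

We use the Fourier transform with kernel $e^{-2\pi ix\cdot\xi}$ on $\mathbf R^D$. Let $B_T$ be the open ball of radius $T$ about the origin, and $|O|$ the volume of a set $O$. Let $\mathcal B_t$ be the space of Schwartz functions $\varphi$ with $\hat\varphi\in C_c^\infty(B_t)$.

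**Definition 2.** A *quadrature of bandwidth $t$* is a measure $\sigma=\sum_{x\in X}\sigma_x\delta_x$, with $X\subset\mathbf R^D$ locally finite and $\sigma_x>0$, such that every $\varphi\in\mathcal B_t$ is $\sigma$-integrable and
$$\int\varphi\,d\sigma=\int\varphi\,dx.$$
Its *density* is $\liminf_{T\to\infty}\#(X\cap B_T)/|B_T|$. Let $q_D$ be the infimum of the densities for bandwidth $1$, and put
$$c_k=\pi\,q_D^{-1/d}.\tag{5}$$

By scaling, the infimum for bandwidth $t$ is $q_Dt^D$. The space $\mathcal B_t$ is translation invariant and contains a nonnegative function which is at least $1$ on $B_1$. Hence
$$\sigma(x+B_1)\le C(D,t)\qquad\text{for all }x.\tag{6}$$

A real even Schwartz function $f$ is called *admissible with radius $t$* if $f(0)=\hat f(0)=1$, $\hat f\ge0$, and $f(\xi)\le0$ for $|\xi|\ge t$. We quote the following results.

**Theorem 1** ([14, 15, 16]). *There are admissible functions with*

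- *$t^2=1.1548$ for $D=2$;*
- *$t^2=2$ for $D=8$;*
- *$t^2=4$ for $D=24$.*

*In the last two cases, $\hat f(x)>0$ unless $|x|^2$ is an even integer.*

The first item is the planar bound of [14], with the center density $t^2/4$ rounded up to $0.2887$. The assertion on zeros is part of [15, Theorem 3] for $D=8$. For $D=24$ it is read off from the integral formulas in [16, §4].

Let $\gamma_D$ be Hermite's constant, the largest squared minimal length of a lattice of covolume one in $\mathbf R^D$. For an admissible $f$, define the nonnegative quantity
$$Y(\sigma,O)=\sum_{x\in X\cap O}(\sigma_x-1)^2+\sum_{x\ne y\in X\cap O}\sigma_x\sigma_y\hat f(x-y).$$

**Lemma 2.** *Let $f$ be admissible with radius $t$. As $T\to\infty$, uniformly over quadratures $\sigma$ of bandwidth $t$, we have $\sigma(B_T)=(1+o(1))|B_T|$ and*
$$Y(\sigma,B_T)\le\#(X\cap B_T)-(1-o(1))|B_T|.\tag{7}$$
*Moreover, $\pi\gamma_D\le c_k\le\pi t^2$.*

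The proof is in Appendix A. The hexagonal, $E_8$ and Leech lattices give $\gamma_2\ge2/\sqrt3$, $\gamma_8\ge2$ and $\gamma_{24}\ge4$. Therefore
$$\frac{2\pi}{\sqrt3}=3.6275\ldots\le c_2<3.628,\qquad c_5=2\pi,\qquad c_{13}=4\pi.\tag{8}$$

For every $k$ we have $(d!)^{1/d}\le c_k\le4(d!)^{1/d}$. The lower bound follows from the Minkowski–Hlawka theorem [17]. For the upper bound, take $f=\psi*\psi$, where $\psi$ is a smooth even approximation of the indicator of the ball of volume one, normalized by $\int\psi=\int\psi^2=1$. In particular $0<q_D<\infty$.

## 4 Optimal $M$-valued measurement

From now on $n\to\infty$, and $M=M_n$ satisfies
$$\Lambda:=M/N\to\infty,\qquad M/N^2\to0.\tag{9}$$
The second condition says that $\Lambda^{1/d}=o(n)$.

**Theorem 2.** *Fix $k\ge2$ and let $W$ be $d_b^2$ or $d_{fs}^2$. Under (9),*
$$\lim_{n\to\infty}\frac{\log\Delta_\nu(n,M)}{\Lambda^{1/d}}=\lim_{n\to\infty}\frac{\log\Delta(n,M)}{\Lambda^{1/d}}=-c_k.\tag{10}$$
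*Both limits are attained by measurements whose operators have rank one.*

The theorem follows from two lemmas. For the first, we look at the estimates from a random point of $\mathcal P$, magnified so that $M$ points have density one. Let $g$ be Haar distributed on $\mathrm{SU}(k)$ and put $R=(M/v)^{1/D}$. The *local pattern* of $E$ is the random measure
$$\sigma_E=\Lambda\sum_i(\operatorname{tr}E_i)\,\delta_{R\,z(g\rho_ig^*)}$$
on $\mathbf R^D$. Convergence of local patterns means convergence in law for the vague topology.

**Lemma 3.** *Assume (9) and let $t>0$. Suppose that, along some sequence of $n$, $M$-valued measurements $E$ satisfy*
$$n(\mathcal D_\nu(E)-w_0)\le\exp\{-(\pi t^2-o(1))\Lambda^{1/d}\}.$$
*Then their local patterns are tight. Every limit point $\sigma$ has a translation invariant law and is almost surely a quadrature of bandwidth $t$. Its support $X$ satisfies $\mathbf E\,\#(X\cap O)\le|O|$ for every open set $O$.*

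**Lemma 4.** *Assume (9) and let $c<c_k$. For large $n$, there is an $M$-valued measurement $E$ of rank one with $n(\mathcal D(E)-w_0)\le\exp(-c\Lambda^{1/d})$.*

These lemmas are proved in Appendices B and C.

**Proof of Theorem 2.** In the situation of Lemma 3, the density of $\sigma$ is almost surely at least $q_Dt^D$. By Fatou's lemma its expectation is at most $1$. Hence $\pi t^2\le c_k$, which proves $\liminf\Lambda^{-1/d}\log\Delta_\nu\ge-c_k$.

Lemma 4 gives $\limsup\Lambda^{-1/d}\log\Delta\le-c_k$. Since $\Delta_\nu\le\Delta$, we obtain (10). Letting $c$ increase slowly to $c_k$ gives the last assertion. $\square$

As in [4], a projection valued measurement is called *simple*, and a mixture of simple measurements is called *random*.

**Corollary 1.** *For fixed $k$, and for either the Bayes or the maximum MSE, the following hold.*

*(i) An arbitrary sequence $M_n$ allows the MSE $(d+o(1))/n$ if and only if $M_n/N\to\infty$.*

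*(ii) For fixed $p>1$, the least number of outcomes which allows an MSE of at most $w_0+n^{-p}$ is*
$$(1+o(1))\,N\left(\frac{(p-1)\log n}{c_k}\right)^{k-1}.\tag{11}$$

*(iii) Attach to $\mathcal H_s^{(n)}$ an ancilla of dimension $a$ in a fixed pure state, where $a\to\infty$ and $a=o(N)$. The least MSE of simple measurements on the composite system is $w_0+n^{-1}\exp\{-(c_k+o(1))a^{1/d}\}$. The same holds for random measurements.*

**Proof.** Part (ii) and the sufficiency in (i) follow from (10) and monotonicity in $M$.

For the necessity in (i), suppose that $\Delta_\nu(n,M_n)\to0$ along a subsequence on which $M_n/N$ is bounded. Enlarge the number of outcomes so slowly that (9) holds and $\Lambda^{1/d}=o(|\log\Delta_\nu(n,M_n)|)$. This contradicts (10).

In (iii), a simple measurement has at most $aN$ outcomes, and the Bayes MSE is affine under mixing. Conversely, by Naimark's theorem, every rank one measurement with at most $aN$ outcomes is realized by a simple measurement on the composite system. $\square$

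For spin 1/2, (11) is $(0.2756\ldots+o(1))(p-1)\,n\log n$. Thus $O(n\log n)$ outcomes reproduce any fixed number of terms of the expansion of the optimal MSE, although exact optimality needs of the order of $n^2$.

## 5 Lattice structure of the estimates

For $k=5$ and $k=13$, the two bounds of Lemma 2 coincide. This determines the local form of every measurement with the optimal exponent.

**Theorem 3.** *Let $k=5$ or $k=13$, and assume (9). Suppose that $M$-valued measurements $E$ satisfy*
$$n(\mathcal D_\nu(E)-w_0)\le\exp\{-(c_k-o(1))\Lambda^{1/d}\}.$$
*Then every limit point of their local patterns is almost surely the counting measure of an isometric copy of the $E_8$ lattice (for $k=5$) or of the Leech lattice (for $k=13$).*

**Proof.** Take $f$ and $t$ from Theorem 1, so that $c_k=\pi t^2$. Let $\sigma$ be a limit point. Lemma 3 and (7) give $\mathbf EY(\sigma,B_T)=o(T^D)$.

For fixed $T_0$, the ball $B_T$ contains of the order of $T^D$ disjoint translates of $B_{T_0}$. The quantity $Y$ is superadditive in the set, and the law of $\sigma$ is translation invariant. Hence $\mathbf EY(\sigma,B_{T_0})=0$ for every $T_0$. So, almost surely, all weights equal $1$ and all squared distances in $X$ are even integers.

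We finish as in [14, §8]. Fix $x_0\in X$. By polarization, the vectors of $X-x_0$ have integral inner products, so they generate an even lattice $L$. By Lemma 2, $X$ has density one. Hence $L$ has full rank and covolume at most one. Since $L$ is integral, it is unimodular.

The counting measure of $(x_0+L)\setminus X$ annihilates $\mathcal B_1$, by Poisson summation and the quadrature property of $\sigma$. Testing it with nonnegative functions gives $X=x_0+L$. Poisson summation now shows that $L=L^*$ has no nonzero vector shorter than $t$.

The only even unimodular lattice in dimension 8 is $E_8$. The only one in dimension 24 without vectors of squared length 2 is the Leech lattice [17]. $\square$

## 6 Conclusion

We have compared measurements with $M$ outcomes and the optimal covariant measurement. For fixed $k$ and $N\ll M\ll N^2$, the normalized excess MSE is exponentially small in $(M/N)^{1/(k-1)}$. The exponent is the same for the Bayes and minimax criteria, and it is the Euclidean constant (5). Rounding the outcome of the optimal measurement cannot reach it (see (4) and (10)).

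We have obtained $c_k$ in closed form only for $k=5$ and $k=13$. A planar admissible function with $t^2=2/\sqrt3$, as conjectured in [14], would give $c_2=2\pi/\sqrt3$; we have used only the numerical bound. We have not determined the subexponential factor in (10), nor the precise excess when $M$ is proportional to $N$ or to $N^2$.

# Appendices

Below, $C$ denotes a constant which may change from line to line. It may depend on $k$ and on auxiliary parameters that have been fixed.

## A Proof of Lemma 2

Take $\varphi\in\mathcal B_t$ with integral one. The function $1_{B_T}*\varphi$ belongs to $\mathcal B_t$ and differs from $1_{B_T}$ by at most $C(1+\big||x|-T\big|)^{-D-1}$. By (6),
$$\sigma(B_T)=|B_T|+O(T^{D-1}).$$

Let $\epsilon>0$ and $G(\xi)=e^{-\pi|\xi|^2}$. Multiplying $f$ by a radial cutoff which equals one on a ball slightly smaller than $B_t$, we get an even $f_0\in C_c^\infty(B_t)$ with $f_0(0)=1$ and $f\le f_0+\epsilon G$. Let $\sigma_T$ be the restriction of $\sigma$ to $B_T$. Then
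$$\sum_{x,y\in X\cap B_T}\sigma_x\sigma_y\hat f(x-y)=\int f\,|\hat\sigma_T|^2\le\iint(\hat f_0+\epsilon G)(x-y)\,\sigma_T(dx)\sigma_T(dy).$$

The quadrature property gives $\int\hat f_0(x-y)\sigma(dy)=1$ for every $x$. By (6), the right side is therefore at most $\sigma(B_T)+O(T^{D-1})+C\epsilon T^D$, with $C$ independent of $\epsilon$. So the double sum is at most $(1+o(1))|B_T|$. Since $Y(\sigma,B_T)$ equals this sum plus $\#(X\cap B_T)-2\sigma(B_T)$, we get (7).

As $Y\ge0$, (7) gives $q_Dt^D\ge1$, that is, $c_k\le\pi t^2$.

Finally, let $L$ have covolume one and minimal length $\sqrt{\gamma_D}$. By Poisson summation, the counting measure of $L^*$ is a quadrature of bandwidth $\sqrt{\gamma_D}$ and density one. Hence $q_D\gamma_D^d\le1$, that is, $c_k\ge\pi\gamma_D$. $\square$

## B Proof of Lemma 3

Note that $\pi R^2/n=(1+o(1))\Lambda^{1/d}$. Thus $R^2/n\to\infty$ and $R/n\to0$.

**An approximate resolution of the identity.** Put
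$$\mu=\frac1N\sum_i(\operatorname{tr}E_i)\delta_{\rho_i},\qquad S=S_n(\mu),\qquad \beta=\frac1N\sum_i\operatorname{tr}E_i(I-\rho_i^{(n)}).$$
Since $\mathcal N_\rho\ge I-\rho^{(n)}$, (2) and (3) give $\beta\le(n+k)(\mathcal D_\nu(E)-w_0)$.

For a state $\omega$ and a pure state $P$, we have $\|\omega-P\|_1\le2\sqrt{1-\operatorname{tr}\omega P}$. Apply this to $E_i/\operatorname{tr}E_i$ and $\rho_i^{(n)}$, and sum by the Schwarz inequality. We obtain
$$\frac1N\|S-I\|_1\le2\sqrt\beta\le\exp\{-(\pi t^2/2-o(1))\Lambda^{1/d}\}.\tag{12}$$

**Test operators.** Fix $\varphi\in\mathcal B_t$, with $\hat\varphi$ supported in $|\xi|\le t_0<t$. Fix $\tau\in(0,1)$ with $t_0^2/(2-\tau)<t^2/2$. For $b\in\mathbf C^d$, put
$$G_b=\begin{pmatrix}1&ib^*\\ ib&(1-\tau)I_d\end{pmatrix}.$$
Changing the sign of the last $d$ rows makes this matrix Hermitian. Its singular values are therefore
$$\lambda=\frac\tau2+\sqrt{(1-\tau/2)^2+|b|^2},\qquad \lambda-\tau,\qquad 1-\tau\ \ (d-1\text{ times}).$$
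We have $1\le\lambda\le1+|b|^2/(2-\tau)$. The singular values of $G_b^{\otimes n}$ on $\mathcal H_s^{(n)}$ are the monomials of degree $n$ in these numbers. Summing geometric series, we see that its trace norm is at most $\lambda^{n+d}\tau^{-d}$. Hence the operator
$$H=\int\hat\varphi(\xi)\,G_{\pi R\xi/n}^{\otimes n}\,d\xi$$
on $\mathcal H_s^{(n)}$ satisfies
$$\|H\|_1\le\exp\Big\{\Big(\frac{\pi t_0^2}{2-\tau}+o(1)\Big)\Lambda^{1/d}\Big\}.\tag{13}$$

Put $z=u/R$ and $s=|z|^2/(1+|z|^2)$, and define
$$\varphi_n(u)=\operatorname{tr}H\rho(z)^{(n)}=\int\hat\varphi(\xi)\Big(1-\tau s+\frac{2\pi i\,\xi\cdot u}{n(1+|z|^2)}\Big)^nd\xi .$$
For fixed $u$ we have $ns\to0$, so $\varphi_n(u)\to\varphi(u)$.

For large $n$, the squared modulus of the bracket is at most
$$(1-\tau s)^2+4(\pi Rt_0/n)^2s\le1-\tau s/2.$$
Thus $|\varphi_n(u)|\le Ce^{-\tau n/8}$ for $|u|\ge R$. For $|u|\le R$, integrate by parts $D+1$ times in the direction of $u$, each time integrating the power of the bracket. This gives $|\varphi_n(u)|\le C(1+|u|)^{-D-1}$.

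The mean of $\sigma_E$ is the measure $m_n=(1+|u|^2/R^2)^{-k}du$, whose total mass is $M$. The bounds just obtained and dominated convergence give
$$\int|\varphi_n-\varphi|\,dm_n\to0.\tag{14}$$

Let $V_g$ be the representation of $\mathrm{SU}(k)$ on $\mathcal H_s^{(n)}$. By the definitions,
$$\int\varphi_n\,d\sigma_E-\int\varphi_n\,dm_n=\Lambda\operatorname{tr}\big(HV_g(S-I)V_g^*\big).$$
Irreducibility gives $\mathbf E|\langle f|V_gf'\rangle|^2=1/N$ for unit vectors $f,f'$. Expand $H$ and $S-I$ in singular vectors and use the Schwarz inequality. The expected modulus of the right side is then at most $\Lambda\|H\|_1\|S-I\|_1/N$. This tends to zero by (12), (13) and the choice of $\tau$. Together with (14), we get
$$\mathbf E\Big|\int\varphi\,d\sigma_E-\int\varphi\,du\Big|\to0.\tag{15}$$

**Passage to the limit.** Since $m_n$ is bounded by Lebesgue measure, the local patterns are tight. Let $\sigma$ be a limit point. Its mean is also bounded by Lebesgue measure.

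The expected number of atoms of $\sigma_E$ in an open set $O$ is at most $m_n(O)\le|O|$. The number of support points in $O$ is lower semicontinuous under vague convergence. Hence $\mathbf E\,\#(X\cap O)\le|O|$, and $X$ is almost surely locally finite.

For both $\sigma_E$ and $\sigma$, the expected integral of $|\varphi|$ over $|u|>T$ is at most $\int_{|u|>T}|\varphi|\,du$. So (15) implies $\int\varphi\,d\sigma=\int\varphi\,du$ almost surely. Also $\int(1+|u|)^{-D-1}d\sigma<\infty$ almost surely. Using a countable subset of $\mathcal B_t$ which is dense in the Schwartz topology, we conclude that $\sigma$ is almost surely a quadrature of bandwidth $t$.

Finally, for $u_0\in\mathbf C^d$, multiply $g$ on the left by
$$\exp\left\{\frac1R\begin{pmatrix}0&-u_0^*\\u_0&0\end{pmatrix}\right\}.$$
This preserves the Haar measure. In the magnified chart it acts as $u\mapsto u+u_0+o(1)$, uniformly on bounded sets, and its inverse acts as $u\mapsto u-u_0+o(1)$. So the law of $\sigma$ is translation invariant. $\square$

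## C Proof of Lemma 4

We carry a Euclidean quadrature to $\mathcal P$ and form the square root measurement [18] of the resulting states.

The entries of $\rho(z)$ are rational functions of $z\in\mathbf R^D$. Let $\zeta=\zeta_1+i\zeta_2\in\mathbf C^D$ with $|\zeta|\le r\le1/2$, and let $J$ be the complex structure of $\mathbf R^D=\mathbf C^d$. The analytic continuation of $\rho$ is
$$\rho(z+\zeta)=\frac{|x\rangle\langle x'|}{\langle x'|x\rangle},\tag{16}$$
where $x$ and $x'$ are unit vectors proportional to $(1,z+\zeta_1+J\zeta_2)$ and $(1,z+\zeta_1-J\zeta_2)$. The Fubini–Study metric in our chart is at most the Euclidean metric. So $d_{fs}(x,x')\le2r$ and $|\langle x'|x\rangle|\ge\cos2r$.

For a polynomial $Q$ in the entries of a $k\times k$ matrix, put $Q_g(z)=Q(g\rho(z)g^*)$ and
$$\|Q\|_r=\sup_{g\in\mathrm{SU}(k)}\ \sup_{|\zeta|\le r}\int_{|z|\le1}|Q_g(z+\zeta)|\,dz.$$
When estimating this norm, we absorb $g$ into $x$ and $x'$. The next lemma is proved in Appendix D.

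**Lemma 5.** *For $0<\epsilon<1$ there are $C,r_0>0$ with the following property. For every large $\Omega$ there is a positive measure $\mu$ on $\mathcal P$, with at most $(1+\epsilon)q_Dv\Omega^D$ atoms, such that*
$$\Big|\int Q\,d(\mu-\nu)\Big|\le Ce^{-2\pi(1-\epsilon)\Omega r}\|Q\|_r$$
*for all polynomials $Q$ and all $r$ with $C/\Omega\le r\le r_0$.*

Fix $\epsilon$, define $\Omega$ by $M=(1+\epsilon)q_Dv\Omega^D$, and take this measure $\mu=\sum_i\mu_i\delta_{\rho_i}$. Put
$$r=\frac{\pi(1-\epsilon)\Omega}{2n},\qquad A=4nr^2=\Big(\frac{(1-\epsilon)^2}{(1+\epsilon)^{1/d}}\,c_k+o(1)\Big)\Lambda^{1/d}.$$
By (9), $A\to\infty$ and $r\to0$. Lemma 5, at the radii $r$ and $2r$, gives
$$\Big|\int Q\,d(\mu-\nu)\Big|\le C\min\{e^{-A}\|Q\|_r,\ e^{-2A}\|Q\|_{2r}\}.\tag{17}$$

We write $\theta$ for any bound of the form $e^{-A/2+o(A)}$ which is uniform in the states and unit vectors involved. Since $\epsilon$ is arbitrary, it suffices to construct $E$ with $\mathcal D(E)-w_0\le\theta^2/n$.

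**The measurement.** Let $S=S_n(\mu)$. For unit vectors $f,f'\in\mathcal H_s^{(n)}$, put $Q(\rho)=N\langle f|\rho^{(n)}|f'\rangle$. The identity $S_n(\nu)=I$ gives
$$N\int_{|z|\le1}|\langle f|x^{\otimes n}\rangle|^2dz\le C,\tag{18}$$
and the same holds for $x'$. By (16) and the Schwarz inequality, $\|Q\|_{r'}\le C(\cos2r')^{-n}$ for $r'\le1/2$. This is $e^{A/2+o(A)}$ both for $r'=r$ and for $r'=r+n^{-1/2}$. Hence (17) gives
$$\|S-I\|\le\theta.$$
The same argument with $n+1$ gives $S_{n+1}(\mu)\le2I$ for large $n$. We define
$$E_i=N\mu_i\,S^{-1/2}\rho_i^{(n)}S^{-1/2},$$
with estimates $\rho_i$. This is an $M$-valued measurement of rank one.

We also need a commutator bound. Let $X$ be a Hermitian operator on $\mathcal H$ with $\|X\|\le1$, and let $\dot Q(\rho)$ be the derivative of $Q(e^{iuX}\rho e^{-iuX})$ at $u=0$. Then
$$\langle f|[iX^{[n]},S]|f'\rangle=\int\dot Q\,d(\mu-\nu).$$
In each chart, $\dot Q$ is the derivative of $Q$ along a vector field whose components are quadratic polynomials with bounded coefficients. Cauchy's estimate gives $\|\dot Q\|_r\le C\sqrt n\,\|Q\|_{r+n^{-1/2}}$. So $\|[X^{[n]},S]\|\le\sqrt n\,\theta$. Expanding $S^{-1/2}$ in powers of $S-I$, we obtain
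$$\|S^{-1/2}-I\|\le\theta,\qquad\|[X^{[n]},S^{-1/2}]\|\le\sqrt n\,\theta.\tag{19}$$
By linearity, (19) holds for every $X$ with $\|X\|\le1$.

**Decomposition of the error.** Let the true state be $\rho=|y\rangle\langle y|$. Put
$$\psi=y^{\otimes n},\qquad \chi=S^{-1/2}\psi-\psi,\qquad Z=N\int(W(\rho,\rho')-w_0)\,\rho'^{(n)}\mu(d\rho').$$
Then $\|\chi\|\le\theta$, and
$$\mathcal D_\rho(E)-w_0=\langle\psi|Z|\psi\rangle+2\operatorname{Re}\langle\chi|Z|\psi\rangle+\langle\chi|Z|\chi\rangle.\tag{20}$$
We bound each term from above by $\theta^2/n$.

**The third term.** With $s=1-\operatorname{tr}\rho\rho'$, we have
$$s\,\langle\chi|\rho'^{(n)}|\chi\rangle=\operatorname{tr}\big[(|\chi\rangle\langle\chi|\otimes(1-\rho))\,\rho'^{(n+1)}\big].$$
Since $S_{n+1}(\mu)\le2I$, the $\mu$-integral of this function is at most twice its $\nu$-integral. By (1) and Lemma 1,
$$\langle\chi|Z|\chi\rangle\le\frac Cn\langle\chi|d+\mathcal N_\rho|\chi\rangle.$$

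Complete $y$ to an orthonormal basis $y,e_1,\dots,e_d$. Put $X_0=1-\rho$ and $X_j=|y\rangle\langle e_j|$. On $\mathcal H_s^{(n)}$,
$$\sum_{j=0}^d(X_j^{[n]})^*X_j^{[n]}=\mathcal N_\rho^2+\mathcal N_\rho(n-\mathcal N_\rho+1)=(n+1)\mathcal N_\rho.$$
Each $X_j^{[n]}$ annihilates $\psi$, so $X_j^{[n]}\chi=[X_j^{[n]},S^{-1/2}]\psi$. By (19), $\langle\chi|\mathcal N_\rho|\chi\rangle\le\theta^2$. This bounds the third term.

**The second term.** Since $\hat W(\rho)\psi=w_0\psi$, for a unit vector $f$ we have
$$\langle f|Z|\psi\rangle=\int N(h(s)-w_0)\langle f|\rho'^{(n)}|\psi\rangle\,(\mu-\nu)(d\rho').$$
Replace $h$ by its Taylor polynomial $\tilde h$ of degree $K=\lceil nr\rceil$. For large $n$ we have $K\le n/2$, so the integrand changes by at most
$$CNs^K(1-s)^{n/2}\le CN4^{-K}.$$
The mass of $\mu$ is at most $2$, and $K\ge\sqrt{nA}/2\gg A+\log n$. Hence the integral changes by at most $\theta^2/n$. Call the new, polynomial integrand $Q^f$.

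Evaluate $Q^f$ at a point (16) with $|\zeta|\le2r$. Put $a=d_b(x,y)$ and $a'=d_b(x',y)$. Then $a\le a'+4r$, and
$$|s|=\frac{|\langle x'|(1-\rho)|x\rangle|}{|\langle x'|x\rangle|}\le\frac{aa'}{\cos4r}.$$
Since $Kr^2=o(A)$ and $w_0\le Cr^2$, (1) gives
$$|\tilde h(s)-w_0|\le e^{o(A)}(a'^2+r^2).\tag{21}$$
The second moment of $\mathrm{Beta}(d,l+1)$ is $O(l^{-2})$. Hence, for every integer $l\ge r^{-2}$,
$$N_l\int_{|z|\le1}(a'^2+r^2)^2(1-a'^2)^l\,dz\le Cr^4.\tag{22}$$

Use (18), (21), and (22) with $l=n$. The Schwarz inequality gives
$$\|Q^f\|_r\le e^{o(A)}r^2(\cos2r)^{-n}=e^{A/2+o(A)}/n.$$
By (17), $\|Z\psi\|\le\theta/n$. Since $\|\chi\|\le\theta$, this bounds the second term.

**The first term.** Take $f=\psi$ and use the radius $2r$. At the point (16),
$$\langle\psi|\rho'^{(n)}|\psi\rangle=F^n,\qquad F=\frac{\langle y|x\rangle\langle x'|y\rangle}{\langle x'|x\rangle}.$$
The operator $|x\rangle\langle x|+|x'\rangle\langle x'|$ has norm $1+|\langle x'|x\rangle|$. Therefore $2|\langle y|x\rangle\langle x'|y\rangle|\le1+|\langle x'|x\rangle|$, and
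$$|F|\le\frac12\Big(1+\frac1{\cos4r}\Big)=1+(4+o(1))r^2.$$

Put $l=\lceil r^{-2}\rceil\le n$. Using this bound for $n-l$ of the factors, we get
$$|F|^n\le e^{A+o(A)}(1-a^2)^{l/2}(1-a'^2)^{l/2}.$$
Now use (21), (22), and (18) with $l$ in place of $n$. Since $N/N_l\le(n/l)^d\le A^d$,
$$\|Q^\psi\|_{2r}\le e^{A+o(A)}\,r^2N/N_l=e^{A+o(A)}/n.$$
The second bound in (17) gives $|\langle\psi|Z|\psi\rangle|\le\theta^2/n$. All three bounds are uniform in $\rho$, so (20) proves the lemma. $\square$

## D Proof of Lemma 5

Let $\eta>0$ be small in terms of $\epsilon$. Choose a quadrature $\sigma$ of bandwidth $1$, with support $X$ and density less than $(1+\eta)q_D$.

**An inequality of Bohr type.** We claim that for $F\in C_c^\infty(\mathbf R^D)$ and even $m>D$,
$$\Big|\int F\,d\sigma-\int F\,dx\Big|\le\frac{Cm^{2D+1}}{(2\pi(1-\eta))^m}\sup_{|e|=1}\|\partial_e^mF\|_{L^1}.\tag{23}$$

Take $\kappa\in C_c^\infty(B_1)$ equal to one on $B_{1-\eta}$. Write
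$$F=F_0+\Gamma_m*(-\nabla^2)^{m/2}F,\qquad \hat F_0=\kappa\hat F,\qquad\hat\Gamma_m=(1-\kappa)(2\pi|\xi|)^{-m}.$$
Then $F_0\in\mathcal B_1$, so $\int F_0\,d\sigma=\int F\,dx$. Differentiating $\hat\Gamma_m$ up to $D+1$ times gives
$$|\Gamma_m(x)|\le Cm^{D+1}(2\pi(1-\eta))^{-m}(1+|x|)^{-D-1}.$$
By (6), the left side of (23) is at most $Cm^{D+1}(2\pi(1-\eta))^{-m}\|(\nabla^2)^{m/2}F\|_{L^1}$.

The mean of $(e\cdot\xi)^m$ over unit vectors $e$ is $|\xi|^m/b_m$, where
$$b_m=\prod_{j=0}^{m/2-1}\frac{D+2j}{1+2j}\le Cm^D.$$
So $(\nabla^2)^{m/2}$ is $b_m$ times the mean of $\partial_e^m$. This proves (23).

**A partition of unity.** We use the cutoff functions of Ehrenpreis [19, §1.4]. Tile the real space of Hermitian $k\times k$ matrices by small cubes, placed so that their boundaries are $\nu$-null. Fix a small $\eta'>0$. For an integer $m_0\ge1$, let $\phi$ be a fixed smooth probability density, rescaled to have support in the ball of radius $\eta'/m_0$.

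Let $\Phi_c$ be the indicator of the cube $c$ convolved $m_0$ times with $\phi$. Then $\Phi_c\ge0$ and $\sum_c\Phi_c=1$. Placing each derivative on a different factor $\phi$ gives
$$\|\nabla^j\Phi_c\|\le(Cm_0)^j\qquad(j\le m_0).$$

Take the cubes small, and then $\eta'$ small. The intersection of $\mathcal P$ with the open $2\eta'$-neighbourhood of $c$, if nonempty, is then represented in some chart $g_c\rho(z)g_c^*$ by an open set $U_c\subset B_\eta$. There are finitely many such sets, they do not depend on $m_0$, and
$$\sum_c|U_c|\le(1+\eta)(1+\eta^2)^kv.\tag{24}$$
Put
$$a_c(z)=v^{-1}(1+|z|^2)^{-k}\,\Phi_c(g_c\rho(z)g_c^*).$$
This function is nonnegative and supported in $U_c$, and $\int Q\,d\nu=\sum_c\int a_cQ_{g_c}\,dz$.

Let $e$ be a unit vector. The chart and the density are analytic. So, up to order $m_0$, the Taylor coefficients of $u\mapsto a_c(z+ue)$ are dominated by those of
$$\frac C{1-Cu}\exp\Big(\frac{C^2m_0u}{1-Cu}\Big).$$
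Evaluating this series at $u=j/(2Cm_0)$ gives $|\partial_e^ja_c|\le C_0(C_0m_0)^j$ for $j\le m_0$, with $C_0$ independent of $m_0$. We choose $m_0=\lfloor\eta\Omega/C_0\rfloor$. Then
$$|\partial_e^ja_c|\le C_0(\eta\Omega)^j\qquad(j\le m_0).\tag{25}$$

**The measure.** By averaging over translations in a suitable large ball, choose $y_c\in\mathbf R^D$ such that
$$\#\big(X\cap(y_c+\Omega U_c)\big)\le(1+\eta)q_D\Omega^D|U_c|.$$
With $z_{c,x}=(x-y_c)/\Omega$, define
$$\mu=\Omega^{-D}\sum_c\sum_{x\in X}\sigma_x\,a_c(z_{c,x})\,\delta_{g_c\rho(z_{c,x})g_c^*}.$$
By (24), it has at most $(1+\epsilon)q_Dv\Omega^D$ atoms when $\eta$ is small.

Cauchy's formula gives $\int_{|z|\le1}|\partial_e^lQ_g|\,dz\le l!\,r^{-l}\|Q\|_r$. By Leibniz's rule and (25), for $m\le m_0$,
$$\|\partial_e^m(a_cQ_{g_c})\|_{L^1}\le C_0\sum_{j=0}^m\binom mj(\eta\Omega)^j\frac{(m-j)!}{r^{m-j}}\|Q\|_r\le C_0\frac{m!}{r^m}e^{\eta\Omega r}\|Q\|_r.$$

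Let $m$ be the largest even integer not exceeding $2\pi(1-\eta)\Omega r$. For suitable $C$ and $r_0$, the condition $C/\Omega\le r\le r_0$ ensures $D<m\le m_0$. Apply (23), rescaled by $\Omega$, in each chart. Stirling's formula gives
$$\Big|\int Q\,d(\mu-\nu)\Big|\le Cm^{2D+2}e^{-m+\eta\Omega r}\|Q\|_r\le Ce^{-2\pi(1-\epsilon)\Omega r}\|Q\|_r,$$
provided that $\eta<\epsilon/2$. $\square$
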